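\documentclass[english]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\soteria}{\textsf{SoteriaFL}}
\newcommand{\frozen}{\textsf{FrozenFL}}

\title{\bf The Price of Perturbing First: Optimal Trade-offs for\\ Private Federated Learning with General Compressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

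\begin{document}
\maketitle

\begin{abstract}
A private federated method can use any compressor if it adds noise first and treats compression as post-processing. We determine, up to logarithmic factors, what this design can achieve on smooth nonconvex problems. Consider $n$ clients with $m$ records each, dimension $d$, $(\epsilon,\delta)$-local differential privacy, and $T$ rounds of a worst-case unbiased compressor with variance parameter $\omega$. With the problem constants set to one, the optimal squared gradient norm is
\[
\Big(\frac{d}{nm^2\epsilon^2}\Big)^{2/3}
+\sqrt{\frac{(1+\omega)d}{nm^2\epsilon^2T}}
+\frac1T+\min\Big\{\frac{\omega}{\sqrt n\,T},\Big(\frac{\omega}{nT}\Big)^{2/3}\Big\}.
\]
The second term shows that privacy and communication compete. To reach gradient norm $\alpha$, the communication complexity $B=ndT/(1+\omega)$ must satisfy $B\cdot m^2\epsilon^2=\tilde\Omega(d^2/\alpha^4)$. The lower bound allows arbitrary encodings, arbitrary privacy mechanisms, full interaction and nearly exponentially many local gradient queries. It also holds for all locally private algorithms over links with random delays. We give a matching algorithm, and show that the conflict can disappear when the compressor enters the privacy analysis.
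\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data that stay with the clients. We study the empirical problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad
f_i(x):=\frac1m\sum_{j=1}^m f_{i,j}(x).
\end{equation}
Client $i$ holds a dataset $D_i$ of $m$ records, and $f_{i,j}$ is the smooth, possibly nonconvex loss of its $j$-th record. The aim is a point $\hat x$ with $\E\|\nabla f(\hat x)\|^2\le\alpha^2$.

\subsection{Motivation: is compression free under privacy?}

\paragraph{Communication efficiency.}
A standard way to reduce uploads is to pass them through an unbiased compressor of relative variance $\omega$. Without privacy this does not limit the attainable accuracy, and with many clients it costs few additional rounds \cite{diana,marina}.

\paragraph{Privacy.}
If the server is not trusted, the uploads of each client must be differentially private. Without compression, the best published guarantee for \eqref{eq:prob} is a squared gradient norm of order $(d/(nm^2\epsilon^2))^{2/3}$ \cite{lowy}. See \cite{arora,diff2} for the corresponding results with a trusted server.

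\paragraph{Combining the two.}
Li, Zhao, Li and Chi \cite{soteria} asked how privacy, utility and communication trade off in this problem. Their framework \soteria{} perturbs first and compresses afterwards, so one privacy proof covers every compressor. Its utility bound grows by a factor $\sqrt{1+\omega}$, and no lower bound is given.

Other results suggest that such a loss might be avoidable. In locally private mean estimation, only the tighter of the privacy and communication constraints matters \cite{trilemma}. A three-way trade-off for convex losses is studied in \cite{salgia}. These works, however, design the quantizer along with the algorithm. Lower bounds for general compressors, such as \cite{huang,he,tyurin}, do not involve privacy and restrict how iterates are formed.

\paragraph{Goal.}
This leaves the following question.
\begin{center}
\emph{What is the best trade-off available to any method that perturbs first,\\ and must such a method spend privacy in order to save communication?}
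\end{center}

\begin{table}[t]
\caption{Requirements for $\E\|\nabla f(\hat x)\|^2\le\alpha^2$, with logarithms omitted. Here $N=L\Delta/\alpha^2$ and $\Gamma=G/\alpha$, where $L$, $G$ and $\Delta$ bound the smoothness, the gradients and the initial gap. For \soteria{} we identify its initial potential with $\Delta$.}
\label{tab:results}
\centering\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|}
\hline
\bf Result & \bf Privacy requirement on $nm^2\epsilon^2$ & \bf Rounds $T$\\ \hline
\textsf{MARINA} \cite{marina} & not private & $N\big(1+\frac{\omega}{\sqrt n}\big)$\\ \hline
Private \textsf{SPIDER} \cite{lowy} & $dN\Gamma$ & no compression\\ \hline
\textsf{SoteriaFL-SVRG/SAGA} \cite{soteria} & $(1+\omega)dN\Gamma^2$ & $N\big(1+\frac{(1+\omega)^{3/2}}{\sqrt n}\big)$\\ \hline\hline
\frozen{} (Theorem~\ref{thm:upper}) & $dN\big(\Gamma+\frac{\omega N}{T}\big)$ & $N\big(1+\omega\min\{\frac\Gamma n,\frac1{\sqrt n}\}\big)$\\ \hline
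Lower bound (Theorem~\ref{thm:lower}) & $dN\big(\Gamma+\frac{\omega N}{T}\big)$ & $N\big(1+\omega\min\{\frac\Gamma n,\frac1{\sqrt n}\}\big)$\\ \hline
\end{tabular}
\end{table}

\subsection{Our contributions}

Table~\ref{tab:results} summarizes the answer.
\begin{enumerate}
\item Our main result is a \emph{product law} (Theorem~\ref{thm:lower}). Measure communication by $B=ndT/(1+\omega)$, as in \cite{soteria}. Every method that perturbs first and works with all $\omega$-compressors satisfies
\begin{equation}\label{eq:product}
B\cdot m^2\epsilon^2=\tilde\Omega\big((dL\Delta/\alpha^2)^2\big).
\end{equation}
The same proof gives the constraints on each resource separately.

\item We give an algorithm, \frozen{}, that meets all of these constraints at once (Theorem~\ref{thm:upper}). This determines the minimax utility (Corollary~\ref{cor:rate}).

\item The lower bound applies to all locally private algorithms when uploads suffer random delays (Corollary~\ref{cor:delay}). On the other hand, a method that accounts for the compressor can beat \eqref{eq:product} by a polynomial factor (Proposition~\ref{prop:order}).
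\end{enumerate}

\paragraph{Related techniques.}
The algorithm combines known components: shifted compression \cite{diana}, its repeated use on one vector \cite{huang,he}, and recursive gradient estimators on several time scales \cite{spider,snvrg,arora}. The hard function hides a path that must be discovered in order, as in \cite{carmon,arjevani}. It uses forward and backward pointers as in \cite{hubacek}, and reuses coordinates in the manner of reversible pebbling \cite{bennett}. Query lower bounds of order $\alpha^{-2}$ are now known even in fixed dimension \cite{zhou}. Here we need each step of the path to hide a vector of dimension $\tilde\Omega(d)$. Our information bounds build on fingerprinting and score attacks \cite{buv,cai}, and on relations between Fisher information, communication and entropy \cite{barnes,aras}. The step that yields \eqref{eq:product} separates the information a client releases from the part that arrives in time to be useful.

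\section{Preliminaries}

Norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\paragraph{Compression operator.}
\begin{definition}
A random map $\cC:\R^d\to\R^d$ is an $\omega$-compressor if $\E\,\cC(y)=y$ and $\E\|\cC(y)-y\|^2\le\omega\|y\|^2$ for every $y$.
\end{definition}
Different calls use independent randomness. One example is the \emph{erasure compressor}, which returns $(1+\omega)y$ with probability $1/(1+\omega)$ and $0$ otherwise.

\paragraph{Algorithms and local differential privacy.}
The server and the clients have independent coins and unlimited memory. Round $t\in\{1,\dots,T\}$ has three steps.
\begin{enumerate}
\item The server broadcasts a message of any length.
\item Each client $i$ makes at most $Q$ adaptive queries, at arbitrary points, to the values and gradients of its own losses. It then computes an \emph{input} $y_i^t\in\R^d$ by an arbitrary rule.
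\item The server and client $i$ see the \emph{output} $\cC_i^t(y_i^t)$.
\end{enumerate}
After round $T$ the server returns $\hat x$. The \emph{transcript} consists of all broadcasts, inputs and outputs.

\begin{definition}\label{def:first}
An algorithm is \emph{$(\epsilon,\delta)$-private before compression} if, whenever one record of one client is replaced, the two transcripts $Y,Y'$ satisfy $\PP(Y\in E)\le e^\epsilon\PP(Y'\in E)+\delta$ for every event $E$.
\end{definition}
This is local differential privacy (LDP) in the sense of \cite{soteria}, imposed on the messages before they are compressed. It is the guarantee obtained by treating compression as post-processing. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/e$.

\paragraph{Assumptions about the functions.}
\begin{assumption}\label{ass:loss}
Each $\nabla f_{i,j}$ is $L$-Lipschitz and has norm at most $G$.
\end{assumption}
\begin{assumption}\label{ass:gap}
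$f(0)-\inf f\le\Delta$.
\end{assumption}
Privacy is required for all datasets satisfying Assumption~\ref{ass:loss}. An algorithm \emph{has accuracy $\alpha$} if $\E\|\nabla f(\hat x)\|^2\le\alpha^2$ under both assumptions, for all $\omega$-compressors. We write
\[
N:=L\Delta/\alpha^2,\qquad \Gamma:=G/\alpha,\qquad \ell:=\log_2(2N).
\]
We work in the range $1\le\Gamma\le N$, that is, $\alpha\le\min\{G,L\Delta/G\}$.

\section{Warm-up: Sending One Private Vector}

If every round carries fresh noise, every round costs privacy, and the compressor may amplify that noise by $1+\omega$. A client can instead perturb a vector once and keep the result $v$ frozen for $r$ rounds. Starting from $s^0=0$, both sides compute
\begin{equation}\label{eq:shift}
s^{t+1}=s^t+\frac{\cC^t(v-s^t)}{1+\omega}\quad(0\le t<r),\qquad
\hat v=\frac{s^r}{1-(\omega/(1+\omega))^r}.
\end{equation}
This is the multi-step compression of \cite{huang,he}. All of its messages are post-processings of $v$.

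\begin{lemma}\label{lem:shift}
For $r\ge2$ we have $\E\hat v=v$ and $\E\|\hat v-v\|^2\le\omega_r\|v\|^2$, where $\omega_r:=\min\{\omega/r,\,4\omega^2/r^2\}$.
\end{lemma}

Waiting $r$ rounds therefore reduces the noise amplification to at most $1+\omega/r$. An optimizer has to divide its rounds among many such vectors.

\section{\frozen: An Optimal Algorithm that Perturbs First}

Algorithm~\ref{alg:main} estimates gradient differences on dyadic time scales. A difference across $2^j$ steps is needed only once in about $2^j$ steps, so it can be given $2^j$ times as many rounds. Set
\begin{equation}\label{eq:params}
\begin{gathered}
\alpha_0=\frac\alpha7,\qquad K=\Big\lceil\frac{L\Delta}{\alpha_0^2}\Big\rceil,\qquad
J=\Big\lceil\log_2\frac G{\alpha_0}\Big\rceil,\qquad r=\Big\lfloor\frac{T}{2K(J+1)}\Big\rfloor,\\
\sigma_j^2=\frac{n\alpha_0^2}{2(J+1)\,d\,\big(1+\omega/(2^jr)\big)}\quad(0\le j\le J).
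\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{\frozen}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x^0=0$ and the parameters \eqref{eq:params}
\FOR{$k=0,\dots,K-1$}
\STATE Broadcast $x^k$. The \emph{level} is the largest $j\le J$ such that $2^j$ divides $k$
\STATE \textbf{for each client $i$ do in parallel}
\STATE \quad $\tilde g_i=\nabla f_i(x^k)$ if $j=J$, and $\tilde g_i=\nabla f_i(x^k)-\nabla f_i(x^{k-2^j})$ otherwise
\STATE \quad \emph{Privacy}: draw $v_i\sim\cN(\tilde g_i,\sigma_j^2I)$
\STATE \quad \emph{Compression}: run \eqref{eq:shift} on $v_i$ for $2^jr$ rounds, producing $\hat v_i$
\STATE $g^k=\frac1n\sum_i\hat v_i$ if $j=J$, and $g^k=g^{k-2^j}+\frac1n\sum_i\hat v_i$ otherwise
\STATE $x^{k+1}=x^k-\frac{\alpha_0}{L}\,g^k/\|g^k\|$, with $0/0=0$
\ENDFOR
\STATE Return a uniformly random $x^k$ among those with $\|g^k\|\le\frac2K\sum_{k'}\|g^{k'}\|$
\end{algorithmic}
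\end{algorithm}

\begin{theorem}[Privacy, utility and communication of \frozen]\label{thm:upper}
Let $1\le\Gamma\le N$, and suppose that
\begin{align}
T&\ge C\ell^2N\Big(1+\omega\min\Big\{\frac\Gamma n,\frac1{\sqrt n}\Big\}\Big),\label{eq:upT}\\
nm^2\epsilon^2&\ge C\ell^3\log(1/\delta)\,dN\Big(\Gamma+\frac{\omega N}{T}\Big).\label{eq:upP}
\end{align}
Then Algorithm~\ref{alg:main} uses at most $T$ rounds, is $(\epsilon,\delta)$-private before compression, and has accuracy $\alpha$.
\end{theorem}

\section{The Matching Lower Bound}

\subsection{Main theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that
\[
n\ge C,\qquad C\ell^3\le\Gamma\le N,\qquad \delta\le\frac1{nm^2},\qquad d\ge C\ell\log(nmNQT).
\]
Every $T$-round algorithm that is $(\epsilon,\delta)$-private before compression and has accuracy $\alpha$ satisfies
\begin{align}
nm^2\epsilon^2\cdot T&\ge c\,\ell^{-5}(1+\omega)\,dN^2,\label{eq:lowX}\\
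nm^2\epsilon^2&\ge c\,\ell^{-3}\,dN\Gamma,\label{eq:lowP}\\
T&\ge c\,\ell^{-5}N\Big(1+\omega\min\Big\{\frac\Gamma n,\frac1{\sqrt n}\Big\}\Big).\label{eq:lowT}
\end{align}
This holds even if the algorithm only has to work with the erasure compressor.
\end{theorem}

Inequality \eqref{eq:lowX} is the product law \eqref{eq:product}. The hypothesis on $d$ allows $Q$ to be as large as $\exp(cd/\ell)$. Inputs have unlimited precision, so a single successful upload can encode everything the client has released before.

\paragraph{Idea of the proof.}
We hide $S\approx N/\Gamma$ random keys, each of dimension about $d$. A stationary point reveals the last key. A client that knows one key can query its losses for a noisy pointer to the next, but the noise is too large for it to continue alone. In suitable units, the server must collect Fisher information $d\Gamma^2$ for each key. Privacy limits the total information released to $nm^2\epsilon^2$.

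At least half of the keys must be found within $2T/S$ rounds of their predecessors. A client has to release its information before it knows whether any of its next $2T/S$ uploads will succeed. Hence only a fraction of about $T/(S(1+\omega))$ arrives in time, although all of it counts against privacy. This gives
\[
nm^2\epsilon^2\cdot\frac{T}{S(1+\omega)}\gtrsim Sd\Gamma^2,
\]
which is \eqref{eq:lowX}. The full proof is in Appendices~\ref{app:function} and~\ref{app:lower}.

\subsection{Consequences}

Solving the inequalities of the two theorems for $\alpha$ gives the minimax utility.

\begin{corollary}[Optimal utility]\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:lower}, with $Q\ge2m$, let
\[
\mathcal U=\Big(\frac{GL\Delta d}{nm^2\epsilon^2}\Big)^{2/3}
+L\Delta\sqrt{\frac{(1+\omega)d}{nm^2\epsilon^2T}}+\frac{L\Delta}T
+\min\Big\{\frac{\omega L\Delta}{\sqrt n\,T},\Big(\frac{\omega GL\Delta}{nT}\Big)^{2/3}\Big\}.
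\]
With privacy before compression, accuracy $\alpha$ is attainable if $\alpha^2\ge C\ell^2\log(1/\delta)\,\mathcal U$, and only if $\alpha^2\ge c\ell^{-5}\,\mathcal U$.
\end{corollary}

Ignoring logarithms, the separate constraints are $m^2\epsilon^2\ge dN\Gamma/n$ and $B\ge dN\min\{\Gamma,\sqrt n\}$, together with $T\ge N$. For $n\le\Gamma^2$ they imply the product law. For $n\gg\Gamma^2$ the first two cannot both be tight. In that case, for large $\omega$, the optimal frontier contains the hyperbola
\[
B\cdot m^2\epsilon^2=(dN)^2,\qquad dN\Gamma/n\le m^2\epsilon^2\le dN/\Gamma .
\]
Thus the conflict concerns many clients with small datasets. For comparison, the guarantee of \soteria{} lies on or above the hyperbola $B\cdot m^2\epsilon^2=(dN\Gamma)^2$.

\paragraph{Stragglers.}
In a \emph{delay network} there is no compressor. The link of client $i$ is up in round $t$ with probability $1/(1+\omega)$, independently over $i$ and $t$. Its status is drawn after the input $y_i^t$ has been sent. When the link is up, all pending inputs of that client reach the server. Every input arrives eventually, so ordinary LDP covers the whole transcript.

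\begin{corollary}[Delay networks]\label{cor:delay}
The bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower}, and of Corollary~\ref{cor:rate}, hold for $(\epsilon,\delta)$-LDP algorithms in the delay network.
\end{corollary}

Indeed, this network simulates the erasure compressor: the server discards late inputs, rescales the others and broadcasts the outputs. We prove the lower bound directly for the delay network.

\paragraph{The cost of treating compression as post-processing.}
If erased inputs need no protection, the product law can be avoided.

\begin{proposition}\label{prop:order}
Let $1\le\Gamma\le N$, $T\ge1+\omega$ and $T\ge C\ell^2N(1+(1+\omega)\Gamma/n)$. Suppose that
\[
nm^2\epsilon^2\ge C\ell^2\log(2n\Gamma)\log(1/\delta)\,dN\Gamma.
\]
For the erasure compressor, there is a $T$-round algorithm with $\E\|\nabla f(\hat x)\|^2\le\alpha^2$ whose broadcasts and outputs are $(\epsilon,\delta)$-differentially private.
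\end{proposition}

For example, take $G=L=\Delta=1$, $\omega=\alpha^{-2}$, $n\ge\alpha^{-3}$ and $T=\tilde\Theta(\alpha^{-2})$. Privacy before compression requires $nm^2\epsilon^2=\tilde\Omega(d/\alpha^4)$, while Proposition~\ref{prop:order} needs only $\tilde O(d/\alpha^3)$. Using compression to strengthen privacy is a known idea \cite{amplify}. Theorem~\ref{thm:lower} shows that no choice of noise or optimizer can substitute for it.

\section{Conclusion}

We have determined the privacy-utility-communication trade-off of nonconvex FL methods that perturb before applying a general compressor. With many clients, their privacy and communication budgets obey a tight product law. The result is minimax over compressors, and a particular compressor may allow more. We have not optimized the logarithms or the absolute constant that bounds $n$ from below. Our proof also relies on the query model, and does not cover clients that are given an explicit description of their losses.

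\appendix
\section*{\Large Appendix}
Appendix~\ref{app:upper} proves the upper bounds. Appendix~\ref{app:function} constructs the hard function, and Appendix~\ref{app:lower} uses it to prove Theorem~\ref{thm:lower}.

\section{Proofs of the Upper Bounds}\label{app:upper}

We use three facts about zero-concentrated differential privacy (zCDP) from \cite{zcdp}. Adding $\cN(0,\sigma^2I)$ to a vector of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-differential privacy. It therefore suffices to have
\begin{equation}\label{eq:zcdp}
\varrho\le\epsilon^2/(9\log(1/\delta)).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:shift}}
The case $\omega=0$ is trivial. Otherwise put $e^t=v-s^t$. The definition of a compressor gives
\[
\E[e^{t+1}\mid e^t]=\frac{\omega}{1+\omega}e^t,\qquad
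\E[\|e^{t+1}\|^2\mid e^t]\le\frac{\omega^2+\omega}{(1+\omega)^2}\|e^t\|^2=\frac\omega{1+\omega}\|e^t\|^2.
\]
Let $\lambda=(\omega/(1+\omega))^r$. Then $s^r$ has mean $(1-\lambda)v$ and variance at most $(\lambda-\lambda^2)\|v\|^2$. So $\hat v$ is unbiased, with relative variance at most
\[
\frac\lambda{1-\lambda}=\frac1{(1+1/\omega)^r-1}\le\Big(\frac r\omega+\frac{r(r-1)}{2\omega^2}\Big)^{-1}\le\omega_r .
\]

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Rounds.}
We have $2^J\le14\Gamma\le K$ and $J+1\le C\ell$. Hence at most $2K/2^j$ steps have level $j$, and the number of rounds is at most $2K(J+1)r\le T$. By \eqref{eq:upT}, $r\ge2$ and
\begin{equation}\label{eq:enough}
4^j\omega_{2^jr}\le\min\Big\{\frac{2^J\omega}r,\frac{4\omega^2}{r^2}\Big\}\le\frac n{2(J+1)}\qquad(0\le j\le J).
\end{equation}

\paragraph{Privacy.}
Every step has length at most $\alpha_0/L$. At level $j$, the vector $\tilde g_i$ is therefore an average of $m$ vectors, one per record, each of norm at most $2^j\alpha_0$. Its sensitivity is at most $2^{j+1}\alpha_0/m$. The transcript depends on $D_i$ only through the Gaussian releases $v_i$. Thus it is $\varrho$-zCDP with
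\[
\varrho\le\sum_{j=0}^J\frac{2K}{2^j}\cdot\frac{2\cdot4^j\alpha_0^2}{m^2\sigma_j^2}
=\frac{8K(J+1)d}{nm^2}\sum_{j=0}^J\Big(2^j+\frac\omega r\Big)
\le\frac{Cd}{nm^2}\Big(\ell N\Gamma+\frac{\ell^3\omega N^2}T\Big).
\]
Now \eqref{eq:upP} implies \eqref{eq:zcdp}.

\paragraph{Utility.}
Condition on the past at a step of level $j$. By Lemma~\ref{lem:shift} and \eqref{eq:enough}, the error $\frac1n\sum_i(\hat v_i-\tilde g_i)$ has mean zero and second moment at most
\[
\frac{d\sigma_j^2+\omega_{2^jr}(4^j\alpha_0^2+d\sigma_j^2)}n\le\frac{\alpha_0^2}{J+1}.
\]
If step $k$ has level $j<J$, then step $k-2^j$ has a higher level. So $e^k:=g^k-\nabla f(x^k)$ is a sum of at most $J+1$ orthogonal errors of this kind, and $\E\|e^k\|^2\le\alpha_0^2$. Smoothness gives
\[
f(x^{k+1})\le f(x^k)-\frac{\alpha_0}L\big(\|g^k\|-\|e^k\|\big)+\frac{\alpha_0^2}{2L}.
\]
Summing, $\frac1K\sum_k\|g^k\|\le\frac32\alpha_0+\bar e$, where $\bar e=\frac1K\sum_k\|e^k\|$. The returned index $\hat k$ therefore satisfies $\|\nabla f(x^{\hat k})\|\le3\alpha_0+2\bar e+\|e^{\hat k}\|$. It is uniform on at least $K/2$ indices, so $\E\|e^{\hat k}\|^2\le2\alpha_0^2$. Consequently
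\begin{equation}\label{eq:utility}
\E\|\nabla f(\hat x)\|^2\le(5+\sqrt2)^2\alpha_0^2\le0.9\alpha^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:order}}
Keep $\alpha_0,K,J,r$ and change the transmission step. In each of the $2^jr$ rounds, client $i$ submits $\tilde g_i$ plus fresh Gaussian noise of variance
\[
\sigma_j^2=\frac{n2^jr\alpha_0^2}{2(J+1)d(1+\omega)},
\]
and $\hat v_i$ is the average of the outputs. The hypothesis on $T$ gives $r\ge2(J+1)2^J(1+\omega)/n$. The error of a step then has second moment at most
\[
\frac{(1+\omega)(4^j\alpha_0^2+d\sigma_j^2)}{n2^jr}\le\frac{\alpha_0^2}{J+1},
\]
so \eqref{eq:utility} still holds.

Condition on the erasures, which are independent of the data. An erased input costs no privacy. A delivered input of level $j$ has zCDP parameter $4(J+1)d2^j(1+\omega)/(nm^2r)$. Put $\bar\varrho=16K(J+1)^2d2^J/(nm^2)$. As a function of the erasures, a client's total cost is a sum of independent terms, with total mean at most $\bar\varrho$. Each term is at most $\bar\varrho$, because $1+\omega\le T\le4K(J+1)r$. Hence $\E\exp(\text{cost}/\bar\varrho)\le e^{e-1}\le6$.

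Let a client submit only zeros once its cost exceeds $\bar\varrho\log(60n\Gamma^2)$. Then \eqref{eq:zcdp} holds for every erasure pattern. The cap is triggered with probability at most $1/(10\Gamma^2)$, which adds at most $G^2/(10\Gamma^2)=0.1\alpha^2$ to \eqref{eq:utility}.

\section{The Hard Function}\label{app:function}

\begin{lemma}\label{lem:function}
Let $H\ge2$ and $b\ge1$ be integers, and let $S=2^{H+1}-2$. There are linear maps $v_1,\dots,v_S:\R^{1+4Hb}\to\R^b$ with the following property. For all \emph{keys} $u_1,\dots,u_S\in\R^b$ and \emph{pointers} $z_1,\dots,z_S\in\R^b$, there is a function $F_{u,z}=F_0+\dots+F_S$ such that:
\begin{enumerate}
\item[(a)] $F_k$ depends only on $u_1,\dots,u_k$ and, if $k<S$, affinely on $z_{k+1}$. For $k\ge1$, both $F_k$ and $\nabla F_k$ vanish at $x$ unless $\|v_k(x)-u_k\|<1/2$. In that case we say that $x$ \emph{hits key $k$}.
\item[(b)] The norm and the Lipschitz constant of $\nabla F_{u,z}$ are at most $C(H^3+\max_k\|z_k\|)$.
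\item[(c)] Suppose that $\|u_k\|\le1.1$ and $\|z_k-u_k\|\le1/20$ for all $k$. Then $F_{u,z}(0)-\inf F_{u,z}\le CH^2S$, and every $x$ with $\|\nabla F_{u,z}(x)\|\le1/20$ hits key $S$.
\end{enumerate}
\end{lemma}

A point consists of a scalar clock and $4H$ registers. Each key creates a well in one register. Descent moves the clock forward when the current key is in its register, and backward otherwise. Before a register is reused, the depth of its well is handed to a later key.

\subsection{Construction}

\paragraph{Registers.}
Traverse a complete binary tree with heights $0,\dots,H-1$ in depth-first order. Number the events of entering and leaving a node by $k=1,\dots,S$. An event at height $h$ has weight $w_k=2^h$, and we set $w_0=w_1$. Consecutive weights differ by a factor of at most two.

There is one register $y_a\in\R^b$ for each triple $a$ = (height, left or right child, entering or leaving). The root counts as a left child. Let $W_a=2^h$ for a register of height $h$. Write $x=(\theta,(y_a)_a)$ with clock $\theta\in\R$, and let $v_k(x)=y_a/W_a$, where $a$ is the triple of event $k$.

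If event $k$ leaves a node, let $R(k)$ contain the event entering that node and the events leaving its children. Otherwise let $R(k)=\emptyset$. Every $1\le k<S$ lies in exactly one set $R(k^+)$, where $k^+>k$ and $w_{k^+}\in\{w_k,2w_k\}$.

\paragraph{Schedule.}
Let $\psi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then
\begin{equation}\label{eq:psi}
0\le\psi'\le3/2,\qquad\min\{\psi,1-\psi\}\le\psi'/2.
\end{equation}
Put $\theta_0=0$ and $\theta_{k+1}=\theta_k+4w_k$. \emph{Stage} $k\in\{0,\dots,S\}$ is the interval $[\theta_k,\theta_{k+1}]$, divided into four equal \emph{phases}. The function $\psi_{k,j}(\theta)=\psi((\theta-\theta_k)/w_k-j+1)$ rises from $0$ to $1$ in phase $j$ of stage $k$. Define
\[
p_0=1-\psi_{0,3},\qquad p_k=\psi_{k-1,3}-\psi_{k,3}\ \ (1\le k\le S),\qquad
\beta_k=\psi_{k,2}-\psi_{k,4}\ \ (0\le k<S).
\]
With $\Lambda=200H$ and $P=20\Lambda$, define for $k\ge1$
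\begin{align*}
\bar A_k&=\Lambda w_k+P\int_\R p_k+\sum_{l\in R(k)}\bar A_l,\\
A_k(\theta)&=\Lambda w_k\psi_{k-1,1}(\theta)+P\int_{-\infty}^\theta p_k+\psi_{k,1}(\theta)\sum_{l\in R(k)}\bar A_l-\bar A_k\psi_{k^+,1}(\theta).
\end{align*}
The last term is omitted for $k=S$. Since $\int p_k\le7w_k$, the first two terms of $\bar A_k$ total at most $8Pw_k$. Summing over the events of a subtree gives
\begin{equation}\label{eq:depth}
0\le A_k\le\bar A_k\le16PHw_k,\qquad \sum_kA_k\le\bar A_S .
\end{equation}
The last inequality holds because the transferred amounts cancel in the sum.

\paragraph{The function.}
Define the gates $\phi_k=\psi(2-4\|v_k-u_k\|)$ for $k\ge1$, and $\phi_0=1$. Let $\chi(v)=\psi(2-\|v\|/5)\,v$. This map is the identity on the ball of radius $5$, has norm at most $10$, and has Jacobian of norm at most $3$. Let $\Omega\ge0$ be the function with $\Omega(0)=0$ whose gradient is the projection onto that ball. Set
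\begin{align*}
F_0&=\int_0^\theta\Big(\frac P2-Pp_0\Big)+\sum_aW_a\Omega(y_a/W_a)-\beta_0w_1\ip{z_1}{\chi(v_1)},\\
F_k&=-\phi_kE_k,\qquad
E_k=A_k+\beta_kw_{k+1}\ip{z_{k+1}}{\chi(v_{k+1})}+\beta_{k-1}w_{k-1}\ip{\chi(u_{k-1})}{\chi(v_{k-1})}.
\end{align*}
The second term of $E_S$ and the third term of $E_1$ are omitted.

For $1\le k<S$, the term $F_k$ vanishes outside stages $k-1,\dots,k^+$. Suppose that events $k<l$ share a register. Their nodes have different parents, and the first parent is left before the second is entered. Hence $k^+<l-1$. So each register serves at most one key in any stage, and consecutive keys use different registers.

\subsection{Proof of Lemma~\ref{lem:function}}

Part (a) is immediate. For (b), the term $\phi_kA_k$ has size $O(H^2w_k)$ and varies on a scale of order $w_k\ge1$ in all its variables. Its gradient thus has norm and Lipschitz constant $O(H^2)$. Only $O(H)$ such terms are active near any point. Likewise, only $O(1)$ terms containing a factor $\beta_k$ are active, and each contributes $O(1+\max_k\|z_k\|)$. The remaining terms contribute $O(H)$.

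Assume now the hypotheses of (c), so that $\chi(u_k)=u_k$ and $\|z_k\|\le1.15$. Write $F=F_{u,z}$. We have $F(0)=0$, and \eqref{eq:depth} gives $\inf F\ge-(\frac32P+16PH+34)w_0\ge-CH^2S$.

Suppose that $\|\nabla F(x)\|\le1/20$ but $\phi_S=0$. If $\theta\le0$, then $\partial_\theta F=-P/2$. If $\theta\ge\theta_S$, then $A_l'\le0$ for all $l<S$, so $\partial_\theta F\ge P/2$. It remains to rule out the stages $k<S$.

\paragraph{Step 1: the relevant gates are nearly $0$ or $1$.}
Call key $k\ge1$ \emph{ready} if $\theta$ lies between the start of phase 2 of stage $k-1$ and the end of stage $k$. Then $A_k\ge\Lambda w_k$, so $E_k\ge(\Lambda-23)w_k$. The gradient of $F$ in the register of key $k$ is
\begin{equation}\label{eq:register}
\nabla\Omega(v_k)-D\chi(v_k)^\top\big(\beta_{k-1}\phi_{k-1}z_k+\beta_k\phi_{k+1}u_k\big)-\frac{E_k}{w_k}\nabla_{v_k}\phi_k,
\end{equation}
where the $\beta_k$ term is absent for $k=S$. The functions $\beta_{k-1}$ and $\beta_k$ have disjoint supports, so the middle term has norm at most $3.45$. Hence $(\Lambda-23)\|\nabla_{v_k}\phi_k\|\le8.5$. By \eqref{eq:psi},
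\[
\min\{\phi_k,1-\phi_k\}\le\frac{\|\nabla_{v_k}\phi_k\|}8\le\frac2\Lambda=\frac1{100H}=:\eta .
\]
Call a gate \emph{high} if it is at least $1-\eta$, and \emph{low} if it is at most $\eta$.

\paragraph{Step 2: consecutive gates agree in phase 3.}
In phase 3 of stage $k$ we have $\beta_k=1$, and each of $\phi_k,\phi_{k+1}$ is high or low. Suppose that $\phi_k$ is high, and consider \eqref{eq:register} for key $k+1$. If $\|v_{k+1}\|\ge5$, the last term vanishes and the gradient has norm at least $5-3.45$, which is impossible. So the gradient equals
\[
v_{k+1}-\phi_kz_{k+1}+s(v_{k+1}-u_{k+1})\quad\text{for some }s\ge0 .
\]
It follows that $\|v_{k+1}-u_{k+1}\|\le\frac1{20}+\frac1{20}+1.1\eta<\frac14$, and so $\phi_{k+1}=1$. Conversely, if $\phi_{k+1}$ is high and $k\ge1$, the same argument in the register of key $k$ gives $\phi_k=1$. Thus the two gates are both high or both low.

\paragraph{Step 3: the clock moves.}
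In stage $k$ we have $p_k+p_{k+1}=1$. Let $\phi=p_k\phi_k+p_{k+1}\phi_{k+1}$. It equals $\phi_k$ in phases 1 and 2, and $\phi_{k+1}$ in phase 4. By Steps 1 and 2, $\phi$ is high or low in every phase. Differentiating in the clock,
\[
\partial_\theta F=\frac P2-P\phi-\psi_{k,1}'\sum_{l\in R(k)}\bar A_l(\phi_k-\phi_l)+e,\qquad|e|\le3\Lambda+51 .
\]
Here $e$ collects $-\Lambda w_{k+1}\psi'_{k,1}\phi_{k+1}$ and the two terms containing $\beta_k'$. The sum matters only in phase 1, where $\phi_k=\phi$. Its coefficients are nonnegative and total at most $24PH$, by \eqref{eq:depth}. If $\phi$ is high, then in that phase $\phi_k-\phi_l\ge-\eta$, and so in every phase
\[
\partial_\theta F\le-\frac P2+25PH\eta+3\Lambda+51=51-2\Lambda<-1 .
\]
If $\phi$ is low, the symmetric estimate gives $\partial_\theta F>1$. Both contradict $\|\nabla F(x)\|\le1/20$. Hence $\phi_S>0$, and $x$ hits key $S$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

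Let $\gamma$ be the standard Gaussian measure on $\R^b$. We use two classical inequalities.
\begin{itemize}
\item \emph{Hypercontractivity} \cite{nelson}. If $U$ and $\zeta$ are standard Gaussian vectors with correlation $\rho\in[0,1]$, then $\E[a_1(U)a_2(\zeta)]\le\|a_1\|_{L^{1+\rho}(\gamma)}\|a_2\|_{L^{1+\rho}(\gamma)}$.
\item \emph{The logarithmic Sobolev inequality} \cite{gross}. If $\pi$ has a smooth positive density $q$ with respect to $\gamma$, then $\mathrm{KL}(\pi\|\gamma)\le\frac12\E_\pi\|\nabla\log q\|^2$.
\end{itemize}

We work in the delay network, which can simulate the erasure compressor. Let $\xi$ consist of the server's coins and the link statuses of all rounds $t\ge1$. Let $\Pi^t$ be the inputs delivered before round $t$. The broadcast of round $t$ is a function of $\Pi^t$, the server's coins and the earlier link statuses. We regard $\hat x$ as a query made in round $T+1$. Increasing $\delta$ weakens privacy, so we may take $\delta=1/(nm^2)$.

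\subsection{The random instance}

Let $\nu=1/100$ and $\rho=\sqrt{1-\nu^2}$. Fix a parameter
\[
\kappa_0\in[C_1\ell^3,c_1\Gamma],\qquad\text{and put}\quad\kappa=\min\{\kappa_0,\nu\sqrt n\}.
\]
Here $C_1$ is large and $c_1$ is small. By the hypothesis on $n$, we may assume that $\kappa$ exceeds any prescribed absolute constant. Choose the largest $H$ with $H^2S\le c_2N/\kappa_0$, where $c_2$ is small, and let $b=\lfloor(d-1)/(4H)\rfloor$. Since $N/\kappa_0\ge1/c_1$, choosing $c_1$ small ensures $H\ge2$. Moreover,
\begin{equation}\label{eq:sizes}
H\le\ell,\qquad \frac{cN}{\kappa_0\ell^2}\le S\le N,\qquad b\ge\frac{cd}\ell\ge C\log(nmNQT).
\end{equation}

Draw independent standard Gaussian vectors $U_k,h_k,g_{i,k},g_{i,j,k}\in\R^b$ for all $i\le n$, $j\le m$ and $k\le S$. Set
\[
u_k=\frac{U_k}{\sqrt b},\qquad \zeta_k=\rho U_k+\nu h_k,\qquad
Z_{i,j,k}=\zeta_k+\kappa g_{i,k}+\kappa_0\Big(g_{i,j,k}-\frac1m\sum_{j'}g_{i,j',k}\Big).
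\]
Let $z_{i,j,k}$ be the projection of $Z_{i,j,k}/\sqrt b$ onto the ball of radius $4\kappa_0$. Write $z_{i,j}=(z_{i,j,k})_k$ and $\Theta=(U_k,h_k)_{k\le S}$. The bound in Lemma~\ref{lem:function}(b) is at most $C_0\kappa_0$ for an absolute constant $C_0$. Ignoring unused coordinates, define
\[
f_{i,j}(x)=40\alpha\lambda\,F_{u,z_{i,j}}(x/\lambda),\qquad \lambda=40C_0\kappa_0\alpha/L.
\]
For $c_1\le1/(40C_0)$, Assumption~\ref{ass:loss} holds for every outcome. From now on, a query $x$ hits a key if $x/\lambda$ does.

Each coordinate of $Z_{i,j,k}$ has variance at most $3\kappa_0^2$. Each coordinate of $\frac1{nm}\sum_{i,j}Z_{i,j,k}-U_k$ has variance $2(1-\rho)+\kappa^2/n\le3\nu^2$. So, except with probability $CnmSe^{-cb}$, no projection is active and the averaged pointers $\bar z$ satisfy the hypotheses of Lemma~\ref{lem:function}(c). By affinity, $f(x)=40\alpha\lambda F_{u,\bar z}(x/\lambda)$. On this event Assumption~\ref{ass:gap} holds, by the choice of $c_2$, and every point with $\|\nabla f\|\le2\alpha$ hits key $S$. Markov's inequality gives
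\begin{equation}\label{eq:success}
\PP(\hat x\text{ hits key }S)\ge0.7 .
\end{equation}

\paragraph{Conditional independence.}
The \emph{state} of client $i$ consists of its coins and its vectors $Z_{i,j,k}$. Given $(\Theta,\xi)$, the states are independent. Call a set of inputs \emph{closed} if, along with $y_i^t$, it contains $\Pi^t$ and all earlier inputs of client $i$. Every $\Pi^t$ is closed.

Reveal inputs one at a time, keeping the revealed set closed. The broadcasts that a new input depends on are then already determined, so that input is a known function of one state. Hence the states remain independent, and only the law of that state changes. In particular, the posterior of a client's state depends only on $\Theta$, its revealed inputs and the broadcasts preceding them.

Let $\mu_{i,k}^t$ be the resulting posterior mean of $g_{i,k}$ after the first $t$ inputs of client $i$. Put $\Delta_{i,k}^t=\mu_{i,k}^t-\mu_{i,k}^{t-1}$. Given $(\Theta,\xi)$, these increments are martingale differences in every closed order of revelation. Define the \emph{released information}
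\[
I:=\sum_{i,k}\E\|\mu_{i,k}^T\|^2=\sum_{i,k,t}\E\|\Delta_{i,k}^t\|^2 .
\]

\subsection{Completing the proof from two estimates}

\begin{lemma}[Information needed]\label{lem:need}
We have $T\ge S$ and $\vartheta I\ge c\kappa^2Sb$, where $\vartheta=\min\{1,\,2T/(S(1+\omega))\}$.
\end{lemma}

\begin{lemma}[Information allowed]\label{lem:allowed}
We have $I\le nSb$ and $I\le\kappa^2\big(4nm^2\epsilon^2/\kappa_0^2+2/\nu^2\big)+64Sb$.
\end{lemma}

The constant in Lemma~\ref{lem:need} does not depend on $\kappa$ once $\kappa\ge10$. Since $\kappa$ and $b$ are large, the terms $2\kappa^2/\nu^2$ and $64Sb$ can be absorbed. This leaves
\begin{equation}\label{eq:master}
\vartheta\,nm^2\epsilon^2\ge c\kappa_0^2Sb,\qquad \vartheta n\ge c\kappa^2,\qquad T\ge S .
\end{equation}
We apply these inequalities with three values of $\kappa_0$, using \eqref{eq:sizes} each time.
\begin{itemize}
\item Take $\kappa_0=c_1\Gamma$. The first inequality gives $nm^2\epsilon^2T\ge c(1+\omega)(\kappa_0S)^2b$, which implies \eqref{eq:lowX}. With $\vartheta\le1$ it also gives \eqref{eq:lowP}.
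\item Take $\kappa_0=C_1\ell^3$. The third inequality gives $T\ge cN/\ell^5$.
\item Take $\kappa_0=\max\{C_1\ell^3,\min\{c_1\Gamma,\sqrt n\}\}$. Then $\kappa\ge c\min\{\Gamma,\sqrt n\}$ and $\kappa_0\le C\ell^3\min\{\Gamma,\sqrt n\}$. The second inequality gives $T\ge c(1+\omega)S\kappa^2/n\ge c\ell^{-5}\omega N\min\{\Gamma,\sqrt n\}/n$.
\end{itemize}
The last two bounds imply \eqref{eq:lowT}. It remains to prove the two lemmas.

\subsection{The keys are discovered in order}

Let \emph{run $k$} be the execution with the same randomness in which $F_k,\dots,F_S$ are deleted from all losses. It agrees with the real run until a query hits one of the keys $k,\dots,S$. It involves no Gaussian vector of index greater than $k$, and depends on $(U_k,h_k)$ only through $\zeta_k$.

In run $k$, condition on $\xi$, on $\Theta_{<k}:=(U_l,h_l)_{l<k}$ and on $\Pi^t$. Let $q_k^t$ be the posterior density of $\zeta_k$ with respect to $\gamma$. The posterior density of $U_k$ is then
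\[
\bar q_k^t(U)=\int q_k^t(\rho U+\nu h)\,\gamma(dh).
\]
Fix measurable versions that are probability densities for every value of $(\xi,\Theta_{<k},\Pi^t)$. We can then evaluate them on the delivered inputs of any run. Put $a=b/10$ and $a'=(1-\rho)a/2$, and define in any run
\[
\tau_0=1,\qquad\tau_k=\min\{t\le T+1:\ \bar q_k^t(U_k)\ge e^a\},\qquad\min\emptyset=\infty .
\]
The rule defining $\tau_k$ uses $U_k$ but does not use $h_k$.

\begin{lemma}\label{lem:order}
There is an event $\cE$ with $\PP(\cE^c)\le CnTQS^2e^{-cb}$ on which the following hold for all $k\le S$ and $t\le T+1$.
\begin{enumerate}
\item[(i)] In run $k$, no query hits a key $l>k$.
\item[(ii)] In run $k$, if $\bar q_k^t(U_k)<e^a$, then no query of round $t$ hits key $k$.
\item[(iii)] In run $k$, if $\bar q_k^t(U_k)\ge e^a$, then $q_k^t(\zeta_k)\ge e^{a'}\bar q_k^t(U_k)$.
\item[(iv)] In run $k-1$, where $k\ge2$, we have $\bar q_k^t(U_k)<e^a$.
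\end{enumerate}
\end{lemma}

\begin{proof}
We bound each failure probability and take a union bound. By the Chernoff bound, a ball of radius $\sqrt b/2$ has $\gamma$-measure at most $(e^{3/4}/4)^{b/2}\le e^{-0.3b}$. This proves (i), since $U_l$ is independent of run $k$. For (iv), $U_k$ is independent of run $k-1$ and $\Theta_{<k}$. So Markov's inequality bounds the failure probability by $e^{-a}$.

For (ii), fix $(\xi,\Theta_{<k})$ and one query of client $i$ in round $t$. Let $\PP_\zeta$ be the law of run $k$ given $\zeta_k=\zeta$. The likelihood ratio of the client's state under $\PP_\zeta$ and $\PP_0$ is
\[
X=\exp\Big(\frac{\ip\zeta{\bar Z}}{\kappa^2}-\frac{\|\zeta\|^2}{2\kappa^2}\Big),\qquad\bar Z=\frac1m\sum_jZ_{i,j,k}.
\]
By conditional independence, the likelihood ratio of its two posteriors given $\Pi^t$ is $X/\E_0[X\mid\Pi^t]$. For fixed $U$, let $\mathrm{hit}(U)$ be the event that the query would hit key $k$ if $U_k=U$. The Cauchy--Schwarz inequality gives
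\[
\PP_\zeta(\mathrm{hit}(U)\mid\Pi^t)\le\sqrt{\PP_0(\mathrm{hit}(U)\mid\Pi^t)\,V},\qquad
V=\frac{\E_\zeta[X\mid\Pi^t]}{\E_0[X\mid\Pi^t]}=\E_\zeta[X\mid\Pi^t]\,\E_\zeta[X^{-1}\mid\Pi^t].
\]
We have $\E_\zeta V\le(\E_\zeta X^2\,\E_\zeta X^{-2})^{1/2}=e^{2\|\zeta\|^2/\kappa^2}$. Hence $\E V\le e^{0.04b}$ for $\kappa\ge10$. Since $\bar q_k^t$ is the posterior density of $U_k$, we also have
\[
\E\Big[\PP_0(\mathrm{hit}(U)\mid\Pi^t)\big|_{U=U_k}\,\one\{\bar q_k^t(U_k)<e^a\}\Big]\le e^{a-0.3b}.
\]
A second use of Cauchy--Schwarz bounds the failure probability by $e^{-0.08b}$. The same bound covers $\hat x$, which is a function of $(\xi,\Pi^{T+1})$.

For (iii), condition on $(\xi,\Theta_{<k},\Pi^t)$ and drop the indices. The pair $(U,\zeta)$ has density $q(\zeta)$ with respect to a $\rho$-correlated Gaussian pair. For $s\in\{a,a+1,\dots\}$, let $O_s=\{e^s\le\bar q<e^{s+1}\}$ and $q_s=q\one\{q\le e^{s+1+a'}\}$. Then $\gamma(O_s)\le e^{-s}$ and $\int q_s^{1+\rho}d\gamma\le e^{\rho(s+1+a')}$. By hypercontractivity, the failure probability is at most
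\[
\sum_s\|\one_{O_s}\|_{1+\rho}\|q_s\|_{1+\rho}
\le\sum_s\exp\Big(\frac{-(1-\rho)s+\rho(1+a')}{1+\rho}\Big)\le Ce^{-(1-\rho)a/4}.\qedhere
\]
\end{proof}

On $\cE$, parts (i) and (ii) show that the real run and run $k$ have the same $\tau_k$, and the same inputs in all rounds before $\tau_k$. If the real $\hat x$ hits key $S$, then $\tau_k$ is finite. Otherwise the two runs would return the same point, contradicting (i) or (ii).

For $k\ge2$ and $t\le\tau_{k-1}$, the real $\Pi^t$ is that of run $k-1$. So (iv) gives $\tau_k>\tau_{k-1}$. Also $\tau_1>1$, because $\Pi^1$ is empty. By \eqref{eq:sizes} and \eqref{eq:success}, with probability at least $2/3$ the event $\cE$ holds and the real run satisfies
\begin{equation}\label{eq:chain}
1=\tau_0<\tau_1<\dots<\tau_S\le T+1 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:need}}

Equation \eqref{eq:chain} gives $T\ge S$. We now work in the real run. Let $\bar\tau=\lfloor2T/S\rfloor$ and
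\[
\cA_k=\big\{\tau_{k-1}<\tau_k\le\min\{T+1,\tau_{k-1}+\bar\tau\}\big\}.
\]
When \eqref{eq:chain} holds, at least half of these events occur. Thus $\sum_k\PP(\cA_k\cap\cE)\ge S/3$. Define
\[
M_k^t=\sum_i\E[g_{i,k}\mid\Theta,\xi,\Pi^t]=\sum_{y_i^s\in\Pi^t}\Delta_{i,k}^s .
\]

\paragraph{Step 1: discovering a key requires information.}
Fix $t$. Condition on $\xi$, $\Pi^t$ and all of $\Theta$ except $h_k$. This determines the event $\cA_k\cap\{\tau_k=t\}$, and we suppose that it occurs. Let $\pi$ be the posterior of $h_k$.

The data depend on $h_k$ only through the client means $\zeta_k+\kappa g_{i,k}$. Their score with respect to $h_k$ is $(\nu/\kappa)\sum_ig_{i,k}$. Differentiating the likelihood of $\Pi^t$ therefore gives $\nabla\log(d\pi/d\gamma)(h_k)=(\nu/\kappa)M_k^t$.

By Markov's inequality, the set $O=\{h:q_k^t(\rho U_k+\nu h)\ge e^{a'}\bar q_k^t(U_k)\}$ has $\gamma(O)\le e^{-a'}$. The logarithmic Sobolev inequality and data processing yield
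\[
\frac{\nu^2}{2\kappa^2}\E_\pi\|M_k^t\|^2\ge\mathrm{KL}(\pi\|\gamma)\ge a'\pi(O)-\log2 .
\]
On $\cE$ we have $h_k\in O$, by Lemma~\ref{lem:order}(iii). Taking expectations and summing over $t$ and $k$,
\begin{equation}\label{eq:needinfo}
\sum_k\E\big[\|M_k^{\tau_k}\|^2\one_{\cA_k}\big]\ge\frac{2\kappa^2}{\nu^2}\,S\Big(\frac{a'}3-\log2\Big)\ge c\kappa^2Sb .
\end{equation}

\paragraph{Step 2: early inputs carry almost none of it.}
Let $Y_{i,k}^t=\|\mu_{i,k}^t\|\one\{t<\tau_{k-1}\}$. This is zero for $k=1$, so let $k\ge2$. Let $e$ be the unit vector along $\mu_{i,k}^t$ if $Y_{i,k}^t>0$, and $e=0$ otherwise. It is a function of $\Theta$, $\xi$ and the inputs of the first $t$ rounds. Hence $\E Y_{i,k}^t=\E\ip e{g_{i,k}}$.

Let $e'$ be the same function evaluated in run $k-1$. Then $e'$ is independent of $g_{i,k}$, and $e'=e$ on $\cE$. Therefore $\E Y_{i,k}^t\le2\sqrt{b\,\PP(\cE^c)}$. Jensen's inequality gives $\E(Y_{i,k}^t)^4\le3b^2$, so H\"older's inequality gives $\E(Y_{i,k}^t)^2\le3b\,\PP(\cE^c)^{1/3}$. By \eqref{eq:sizes},
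\begin{equation}\label{eq:early}
\E\Big(\sum_i\sum_{t<\tau_{k-1}}\|\Delta_{i,k}^t\|\Big)^2\le\E\Big(2\sum_{i,t}Y_{i,k}^t\Big)^2\le12(nT)^2b\,\PP(\cE^c)^{1/3}\le1 .
\end{equation}

\paragraph{Step 3: only a fraction $\vartheta$ arrives in time.}
Call $y_i^t$ \emph{prompt} if the link of client $i$ is up in one of the rounds $t,\dots,t+\bar\tau-1$. This event has probability at most $\vartheta$. It is independent of $\Delta_{i,k}^t$, which is determined before the link statuses of round $t$ are drawn.

Let $\widetilde M_k^t$ be the part of the sum $M_k^t$ that comes from prompt inputs. Given $(\Theta,\xi)$, promptness and the order of delivery are fixed, that order is closed, and $\tau_k$ is a stopping time. Optional stopping gives
\begin{equation}\label{eq:prompt}
\E\big\|\widetilde M_k^{\min\{\tau_k,T+1\}}\big\|^2
\le\sum_{i,t}\E\big[\|\Delta_{i,k}^t\|^2\one\{y_i^t\text{ is prompt}\}\big]
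\le\vartheta\sum_{i,t}\E\|\Delta_{i,k}^t\|^2 .
\end{equation}
On $\cA_k$, every input in $\Pi^{\tau_k}$ that was sent in a round $t\ge\tau_{k-1}$ is prompt. The remaining inputs are controlled by \eqref{eq:early}. So the left side of \eqref{eq:needinfo} is at most $2\vartheta I+2S$. Since $b$ is large, the lemma follows.

\subsection{Proof of Lemma~\ref{lem:allowed}}

Jensen's inequality gives $I\le nSb$. For the second bound, fix $\Theta$ and a client $i$. Stack its vectors over $k$, so that $g_i,g_{i,j},Z_{i,j}\in\R^{Sb}$. Let $Y$ be the transcript. The posterior means $\mu_{i,k}^T$ are functions of $(\Theta,Y)$, so their stack is $\E[g_i\mid Y]$. Define
\[
r_j=\frac1s\Big(\frac{g_i}{m\kappa}+\frac{g_{i,j}-\frac1m\sum_{j'}g_{i,j'}}{\kappa_0}\Big),\qquad
s^2=\frac1{m^2\kappa^2}+\frac{1-1/m}{\kappa_0^2}.
\]
Then $r_j$ is standard Gaussian and $g_i=\kappa s\sum_jr_j$. For $j'\ne j$, the covariance of $r_j$ with $Z_{i,j'}$ is proportional to $\frac1m-\frac1m=0$. So $r_j$ is independent of all other records.

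Resample $Z_{i,j}$ from its conditional law given the other records, and let $Y'$ be the transcript of a fresh execution. It has the same law as $Y$ and is independent of $r_j$. Put
\[
\hat r(Y)=\E[r_j\mid Y],\qquad V=\E\|\hat r(Y)\|^2,\qquad
X=\ip{\hat r(Y)}{r_j},\qquad X'=\ip{\hat r(Y')}{r_j}.
\]
Then $\E X=V$, while $X'$ is symmetric with $\E|X'|\le\sqrt V$. The two datasets differ in one record and satisfy Assumption~\ref{ass:loss}. Thus the laws of $X$ and $X'$ obey the $(\epsilon,\delta)$ inequality in both directions.

By the Cauchy--Schwarz and Jensen inequalities, $\E e^{|X|/4}$ and $\E e^{|X'|/4}$ are at most $\E e^{\|r_j\|^2/4}\le e^{Sb}$. Put $\delta_x=\min\{\delta,e^{Sb-x/4}\}$. For $x>0$ we obtain
\[
\PP(X>x)\le e^\epsilon\PP(X'>x)+\delta_x,\qquad
\PP(X<-x)\ge e^{-\epsilon}\PP(X'<-x)-\delta_x .
\]
Subtracting and integrating over $x>0$ gives $V\le\sinh(\epsilon)\sqrt V+8\delta(Sb+\log(e/\delta))$. Since $\epsilon\le1$ and $\log(e/\delta)\le b$, it follows that $V\le2\epsilon^2+32\delta Sb$.

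Finally, apply the triangle inequality in $L^2$ to $g_i=\kappa s\sum_jr_j$, sum over the clients, and use $\delta=1/(nm^2)$:
\[
I\le\kappa^2\Big(\frac n{\kappa^2}+\frac{nm^2}{\kappa_0^2}\Big)\Big(2\epsilon^2+\frac{32Sb}{nm^2}\Big).
\]
Because $\kappa\le\kappa_0$ and $n/\kappa^2\le n/\kappa_0^2+1/\nu^2$, this is at most $\kappa^2(4nm^2\epsilon^2/\kappa_0^2+2/\nu^2)+64Sb$. This proves Lemma~\ref{lem:allowed} and completes the proof of Theorem~\ref{thm:lower}.

\end{document}
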